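# A Short Proof of Küfer's Variance Bound for the Number of Pivot Steps Required by the Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

**Introduction:** Borgwardt's stochastic model of linear programming deals with the problems

$$\max_{x\in X} v^Tx,\qquad X:=\{x\in\mathbb R^n \mid a_i^Tx\le 1;\ i=1,\dots,m\},\tag{1}$$

where $m\ge n\ge2$ and the $a_i$ are independent copies of a rotationally symmetric random vector $a\in\mathbb R^n\setminus\{0\}$. The path of the shadow vertex algorithm can be read off the polar polyhedron

$$Y:=\operatorname{convhull}(0,a_1,\dots,a_m).\tag{2}$$

A facet of $Y$ that does not contain the origin is called a *boundary simplex*. For almost all starting directions $u$ and objectives $v$, the number of pivot steps in phase II is

$$s_{u,v}:=\text{number of boundary simplices that meet }\operatorname{cone}(u,v)\text{ but not }\mathbb R^+u,\tag{3}$$

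cf. Borgwardt (1987). We study the average $s=s(X)$ of $s_{u,v}$ over independent, uniformly distributed unit vectors $u,v$.

Borgwardt (1982) bounded $\mathrm E(s)$ by a polynomial in $m$ and $n$, and Shamir (1987) asked about higher moments. Küfer (1993) estimated $\operatorname{Var}(s)/\mathrm E^2(s)$ for fixed $n$ and $m\to\infty$, when $a$ lies in the unit ball and has a regularly varying radial tail. His proof rests on integral representations of the first two moments, asymptotics of determinant integrals and Watson-type lemmata. A journal version is Küfer (1995); all our comparisons refer to the preprint of 1993.

For related functionals of random polytopes, the established route is the Efron–Stein inequality, brought to the subject by Reitzner (2003). Bárány, Fodor and Vígh (2010) follow it for uniform distributions, and Fodor and Grünfelder (2025) for beta distributions. They combine it with the economic cap covering theorem and with the likely event that the polytope contains a floating body. For a Poisson sample on the sphere, Bonnet et al. (2022) prove concentration of the shadow size by a locality argument.

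This note derives Küfer's bound from one elementary counting estimate, lemma 3. One exponent in that estimate bounds the variance from above, and another bounds the expectation from below. The proof needs no integral representation, cap covering or exceptional event, and no earlier result on $\mathrm E(s)$. It treats all dimensions $n\ge2$ alike and replaces regular variation by a weaker doubling condition. We also correct a misprinted exponent in the preprint, and we show that its supplementary claim about arbitrary rotationally symmetric distributions in the ball fails for $n=2$.

## Main results:

Let $\Omega_n$ be the closed unit ball and $\omega_n$ the unit sphere of $\mathbb R^n$. From now on $a\in\Omega_n\setminus\{0\}$. Put

$$\overline F(r):=\mathrm P(\|a\|>r),\qquad G(h):=\mathrm P(a^{(n)}\ge h),\tag{4}$$

where $a^{(n)}$ is the last coordinate of $a$. Küfer's class $\mathcal R$ consists of the rotationally symmetric distributions with

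$$\overline F(1-r)\sim r^\alpha L(1/r),\quad r\to0+,\tag{5}$$

where $\alpha>0$ and $L$ is slowly varying at infinity. We work in the class $\mathcal D$ of rotationally symmetric distributions for which there is a constant $D$ with

$$\overline F(1-2r)\le D\,\overline F(1-r),\quad 0<r\le\tfrac12.\tag{6}$$

Under (5) the quotient $\overline F(1-2r)/\overline F(1-r)$ tends to $2^\alpha$ as $r\to0+$, and it is bounded for $r$ away from $0$. Hence $\mathcal R\subset\mathcal D$. The uniform distribution on $\omega_n$ also belongs to $\mathcal D$.

Since $\overline F(0)=1$, condition (6) forces $\overline F>0$ on $[0,1)$. So $G$ decreases continuously and strictly from $\frac12$ to $0$ on $[0,1]$, and has an inverse $\tilde G$.

We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ if $A\ll B\ll A$. Constants may depend on $n$ and on the distribution, but not on $m$.

**Theorem 1:**

i) *For fixed $n\ge2$ and every distribution in $\mathcal D$, in particular every distribution in $\mathcal R$,*

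$$\frac{\operatorname{Var}(s)}{\mathrm E^2(s)}=O\Big(\big(1-\tilde G(\tfrac1m)\big)^{\frac{n-1}2}\Big),\quad m\to\infty.\tag{7}$$

ii) *If moreover $\overline F(1-r)\asymp r^\alpha$ as $r\to0+$ for some $\alpha\ge0$, in particular if (5) holds with constant $L$, then*

$$\frac{\operatorname{Var}(s)}{\mathrm E^2(s)}=O\big(m^{-\frac{n-1}{2\alpha+n-1}}\big),\quad m\to\infty.\tag{8}$$

The cases $\alpha=1$ and $\alpha=0$ give:

**Corollary:**

*For fixed $n\ge2$, the quotient $\operatorname{Var}(s)/\mathrm E^2(s)$ is $O(m^{-\frac{n-1}{n+1}})$ for the uniform distribution on $\Omega_n$, and $O(\frac1m)$ for the uniform distribution on $\omega_n$.*

**Remark on theorem 1:**

Formula (8) of Küfer (1993) has $\alpha$ in place of our $2\alpha$. This is a misprint: the exponent above is the one that follows from his (7) and appears in his corollary.

The printed version is in fact false. Take the uniform distribution on the disc, so that $n=2$ and $\alpha=1$. The number of edges of $\operatorname{convhull}(a_1,\dots,a_m)$ has variance at least a positive constant times $m^{1/3}$, by Reitzner (2005). By lemma 2 below, this number equals $4s$ unless the hull misses the origin. That event has exponentially small probability, and both numbers are at most $m$. Theorem 3 below gives $\mathrm E(s)\asymp m^{1/3}$. So the quotient has exact order $m^{-1/3}$, in agreement with (8), whereas the printed version would give $O(m^{-1/2})$.

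The preprint also states, as its theorem 2, that the quotient tends to zero for every rotationally symmetric distribution in $\Omega_n$. This cannot be proved, because some assumption on the tail is necessary:

**Theorem 2:**

*For $n=2$ there is a rotationally symmetric distribution on $\Omega_2\setminus\{0\}$ with*

$$\limsup_{m\to\infty}\frac{\operatorname{Var}(s)}{\mathrm E^2(s)}=\infty.\tag{9}$$

**Remark on theorem 2:**

The example consists of concentric circles with rapidly decreasing masses. Constructions of this kind are known from the study of expected vertex numbers, cf. Devroye (1991) and Bárány et al. (2020). Massé (2000) showed that the law of large numbers for the number of vertices of a random convex hull can fail.

The proof of theorem 1 follows Reitzner (2003) in expanding the Efron–Stein bound over pairs of facets. Counting configurations that are defined by a few points and avoided by all the others is in the spirit of Clarkson and Shor (1989). A doubling hypothesis, placed on the wet part, is used by Pafis (2026) to estimate expected face numbers.

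## Proof of the main theorem—additional results:

We use the standard lift $\hat x:=(x,\sqrt{1-\|x\|^2})$ of $\Omega_n$ to a hemisphere. Geodesic distance on the hemisphere gives a metric $d(x,y):=\arccos\hat x^T\hat y$ on $\Omega_n$. For $u\in\omega_n$ we have $d(x,u)=\arccos x^Tu$. Thus the caps of $\Omega_n$ are metric balls,

$$C(u,t):=\{x\in\Omega_n\mid d(x,u)<t\},\quad u\in\omega_n,\tag{10}$$

and all the inclusions we need follow from the triangle inequality.

Let $g(t):=\mathrm P(a\in C(u,t))$, and let $\sigma(t)$ be the normed surface measure of $C(u,t)\cap\omega_n$. Neither depends on $u$. Every hyperplane has probability zero, so for $0<t\le\pi/2$ we have $g(t)=G(\cos t)$. In the same range $\sigma(t)\asymp t^{n-1}$.

**Lemma 1:**

*For every distribution in $\mathcal D$ there is a $\beta>0$ such that, for $t>0$ and integers $j\ge1$,*

$$g(t)\le\sigma(t)\overline F(\cos t)\le g(2t)\quad\text{if }t<\pi/2,\tag{11.1}$$

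$$g(jt)\ge j\,g(t)\quad\text{if }jt\le\pi/2,\tag{11.2}$$

$$g(jt)\le j^\beta g(t).\tag{11.3}$$

**Proof:**

The direction $b:=a/\|a\|$ is uniform and independent of $\|a\|$, and $d(a,b)=\arccos\|a\|$. So the middle term of (11.1) is the probability that $d(a,b)<t$ and $d(b,u)<t$. This event follows from $\|a\|\,b^Tu>\cos t$, and it implies $d(a,u)<2t$. This proves (11.1).

For (11.2), place $j$ centres at spacing $2t$ on a great circle through $u$, symmetrically about $u$. The caps of radius $t$ around them are disjoint and lie in $C(u,jt)$.

Since $1-\cos2t\le16(1-\cos\frac t2)$, (6) and (11.1) give, for small $t$,

$$g(2t)\le\sigma(2t)\overline F(\cos2t)\ll\sigma(\tfrac t2)\overline F(\cos\tfrac t2)\le g(t).$$

For $t$ away from $0$, the bound $g(2t)\ll g(t)$ holds because $g$ is positive, increasing and at most $1$. Applying this bound $\lceil\log_2j\rceil\le2\log_2j$ times yields (11.3). □

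Almost surely any $n$ sample points are linearly independent, and no $n+1$ of them lie on a hyperplane. For an $n$-element set $I\subset\{1,\dots,m\}$, the simplex $S_I:=\operatorname{convhull}(a_\ell\mid\ell\in I)$ therefore spans a hyperplane

$$\{x\mid x^Tu_I=\cos\theta_I\},\qquad u_I\in\omega_n,\quad 0<\theta_I<\pi/2.$$

Its vertices are at distance $\theta_I$ from $u_I$. It is a boundary simplex exactly when the cap $C_I:=C(u_I,\theta_I)$ contains no sample point. Let $\chi_I$ be the indicator of this event.

With the sample held fixed, let $w_I$ be the probability that the random plane $H:=\operatorname{span}(u,v)$ meets $S_I$. Let $\gamma_I$ be the probability that the random ray $\mathbb R^+u$ meets $S_I$. The first formula of the next lemma is Borgwardt's decomposition of $s$, and we include its proof.

**Lemma 2:**

*For every rotationally symmetric distribution on $\Omega_n\setminus\{0\}$, almost surely,*

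$$4s=\sum_I\chi_Iw_I,\qquad w_I\le\theta_I^{\,n-2},\qquad\pi\gamma_I\le\theta_Iw_I.\tag{12}$$

**Proof:**

Orient $H$ from $u$ to $v$. Given the oriented plane, $u$ is uniform on its unit circle. The angle $\varphi\in(0,\pi)$ between $u$ and $v$ is independent of both, and has mean $\pi/2$.

Every point of $S_I$ makes an angle of at most $\theta_I$ with $u_I$. So if $H$ meets $S_I$, the directions of $H\cap S_I$ form an arc of length at most $2\theta_I<\pi$. Given $H$, this arc contains $u$ with probability at most $\theta_I/\pi$. This is the third claim.

The arc meets $\operatorname{cone}(u,v)$ without containing $u$ exactly when its initial point lies in the half-open arc from $u$ to $v$. Given $H$, this has probability $\mathrm E(\varphi)/2\pi=\frac14$. Summing over the boundary simplices gives the first claim.

For $n=2$ we have $w_I=1$. For $n\ge3$, the plane $H$ can meet $S_I$ only if its Euclidean distance from $u_I$ is at most $\sin\theta_I$. The square of that distance has the $\operatorname{Beta}(\frac{n-2}2,1)$ distribution. Hence $w_I\le\sin^{n-2}\theta_I\le\theta_I^{\,n-2}$. □

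Until theorem 1 is proved, let the distribution belong to $\mathcal D$ and let $m\ge4n+2$. Define the scale $\rho\in(0,\pi/2)$ by

$$g(\rho)=\tfrac1m,\qquad\text{so that}\qquad\rho^2\asymp1-\cos\rho=1-\tilde G(\tfrac1m).\tag{13}$$

Write $i\to I$ if $d(a_i,u_I)\le\theta_I$ and $C_I$ contains no $a_\ell$ with $\ell\ne i$. Both moments of $s$ will be controlled by

$$Q(p):=\mathrm E\sum_{(i,I,J):\ i\to I,\ i\to J}\max(\theta_I,\theta_J)^p.\tag{14}$$

**Lemma 3:**

*For every fixed $p\ge0$,*

$$Q(p)\ll\rho^{\,p-(n-1)}.\tag{15}$$

**Proof:**

Fix a triple $(i,I,J)$. Put $K:=\{i\}\cup I\cup J$, $k:=|K|\le2n+1$ and $\theta:=\max(\theta_I,\theta_J)$. For $j\ge1$, let $A_j$ be the event

$$d(a_i,u_I)\le\theta_I,\qquad d(a_i,u_J)\le\theta_J,\qquad(j-1)\rho<\theta\le j\rho.$$

It depends only on the $k$ points indexed by $K$. If $i\to I$ and $i\to J$, then one of the $A_j$ occurs.

*The $k$ points must be close together.* On $A_j$ they all lie within distance $3j\rho$ of $u_I$. This is clear for the indices in $I\cup\{i\}$, and for $\ell\in J$ one passes from $a_\ell$ through $u_J$ and $a_i$ to $u_I$.

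Let $z$ be uniform on $\omega_n$ and independent of the sample. If $A_j$ occurs and $d(z,u_I)<\rho$, then all $k$ points lie in $C(z,4j\rho)$. Taking probabilities and using (11.3), we get

$$\mathrm P(A_j)\,\sigma(\rho)\le g(4j\rho)^k\le(4j)^{\beta k}m^{-k}.\tag{16}$$

*The other points must stay away.* Condition on the $k$ points and suppose that $A_j$ occurs. For $i\to I$ and $i\to J$ to hold, the other $m-k\ge m/2$ points must avoid the larger of the caps $C_I,C_J$. Since $(j-1)\rho<\theta<\pi/2$, (11.2) gives $g(\theta)\ge(j-1)/m$. They therefore avoid it with probability

$$(1-g(\theta))^{m-k}\le e^{-(j-1)/2}.\tag{17}$$

There are at most $\binom mk k\binom kn^2\ll m^k$ triples with $|K|=k$, which cancels the factor $m^{-k}$ in (16). Hence

$$Q(p)\ll\frac{\rho^p}{\sigma(\rho)}\sum_{k=n}^{2n+1}\ \sum_{j\ge1}j^p(4j)^{\beta k}e^{-(j-1)/2}.$$

The double sum is finite and does not depend on $m$, and $\sigma(\rho)\asymp\rho^{n-1}$. □

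We first apply lemma 3 to the expectation.

**Theorem 3:**

*For fixed $n\ge2$ and every distribution in $\mathcal D$,*

$$\mathrm E(s)\asymp\rho^{-1}\asymp\big(1-\tilde G(\tfrac1m)\big)^{-1/2},\quad m\to\infty.\tag{18}$$

**Proof:**

If $\chi_I=1$ and $i\in I$, then $i\to I$. The terms of (14) with $J=I$ therefore show that $\mathrm E\sum_I\chi_I\theta_I^p\le Q(p)$. By (12) and (15), $4\mathrm E(s)\le Q(n-2)\ll\rho^{-1}$.

The $2^n$ cones $\operatorname{cone}(\pm a_1,\dots,\pm a_n)$ cover $\mathbb R^n$ and have the same distribution. So $u\in\operatorname{cone}(a_1,\dots,a_n)$ with probability at least $2^{-n}$. In that case the ray $\mathbb R^+u$ leaves $Y$ through a boundary simplex. Thus $\mathrm E\sum_I\chi_I\gamma_I\ge2^{-n}$. By (12) and the Cauchy–Schwarz inequality,

$$\frac{\pi^2}{4^n}\le\Big(\mathrm E\sum_I\chi_Iw_I\theta_I\Big)^2\le\mathrm E\Big(\sum_I\chi_Iw_I\Big)\,\mathrm E\Big(\sum_I\chi_Iw_I\theta_I^2\Big)\le4\mathrm E(s)\,Q(n).\tag{19}$$

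Since $Q(n)\ll\rho$, the lower bound follows. □

For the variance we use the inequality of Efron and Stein (1981), in the form given in theorem 3.1 of Boucheron, Lugosi and Massart (2013). Let $Z,Z_1,\dots,Z_m$ be square integrable functions of independent variables $a_1,\dots,a_m$, where $Z_i$ does not depend on $a_i$. Then

$$\operatorname{Var}(Z)\le\sum_{i=1}^m\mathrm E\big((Z-Z_i)^2\big).\tag{20}$$

**Proof of theorem 1:**

Let $Z:=4s=\sum_I\chi_Iw_I$, and let $Z_i$ be the same sum formed from the sample without $a_i$. A set $I$ contributes differently to the two sums only in two cases:

- $i\in I$ and $C_I$ contains no sample point;
- $i\notin I$ and $a_i$ is the only sample point in $C_I$.

In both cases $i\to I$. By (12), therefore, $|Z-Z_i|\le\sum_{I:\,i\to I}\theta_I^{\,n-2}$. Squaring and applying (20) and (15), we obtain

$$16\operatorname{Var}(s)\le Q(2n-4)\ll\rho^{\,n-3}.\tag{21}$$

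With (18) this gives $\operatorname{Var}(s)/\mathrm E^2(s)\ll\rho^{n-1}$, which is (7) by (13).

Under the assumption of ii), (11.1) gives $g(t)\asymp t^{n-1+2\alpha}$ as $t\to0+$. Hence $\rho\asymp m^{-1/(2\alpha+n-1)}$, and (8) follows. □

It remains to give the counterexample, which plays no part in the proof of theorem 1.

**Proof of theorem 2:**

For $k\ge1$ let $r_k:=1-2^{-k}$. Choose an integer $N_k\ge5$ and a number $\lambda_k>0$ with

$$r_{k+1}\cos(2\pi/N_k)>r_k,\qquad N_ke^{-\lambda_k/N_k}\le1/k.$$

Starting from $q_0:=1$, choose increasing integers $m_k$ so large that $q_k:=\lambda_k/m_k$ satisfies

$$q_k\le\tfrac12q_{k-1},\qquad(1-q_k)^{m_k}\big(\tfrac12m_kq_{k-1}-1\big)\ge2\lambda_k.\tag{22}$$

This is possible because $(1-\lambda_k/m)^m\to e^{-\lambda_k}>0$ as $m\to\infty$. Spread the mass $q_{k-1}-q_k$ uniformly over the circle of radius $r_k$, for every $k$.

Now take $m=m_k$. By lemma 2, $Z:=4s$ is the number of edges of $Y$ that do not contain the origin. Call a sample point *outer* if its norm exceeds $r_k$. The expected number of outer points is $\lambda_k$.

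With probability $(1-q_k)^m$ there is no outer point. In that case every sample point of norm $r_k$ is a vertex of $Y$, and $Z$ is at least the number of these points minus one. Their conditional expected number is at least $\frac12mq_{k-1}$. So (22) gives $\mathrm E(Z)\ge2\lambda_k$.

Divide the plane into $N_k$ congruent sectors at the origin, and let $B$ be the event that each sector contains an outer point. Then

$$\mathrm P(B^c)\le N_k(1-q_k/N_k)^m\le1/k.$$

On $B$, the convex hull of the outer points has support function at least $r_{k+1}\cos(2\pi/N_k)>r_k$ in every direction. It thus equals $Y$, and $Z$ is at most the number of outer points. Consequently $\mathrm E(Z1_B)\le\lambda_k\le\frac12\mathrm E(Z)$. By the Cauchy–Schwarz inequality,

$$\tfrac12\mathrm E(Z)\le\mathrm E(Z1_{B^c})\le\big(\mathrm E(Z^2)/k\big)^{1/2}.$$

Therefore $\operatorname{Var}(s)/\mathrm E^2(s)\ge k/4-1$ for $m=m_k$. □
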